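\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,bm,cite}

\newtheorem{assumption}{\bf{Assumption}}
\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{lemma}{\bf{Lemma}}
\newtheorem{claim}{\bf{Claim}}
\newtheorem{proposition}{\bf{Proposition}}
\newtheorem{remark}{\bf{Remark}}
\newtheorem{definition}{\bf{Definition}}

\begin{document}

\title{The Joint Error Bound of COIN-GP: A Correction and a Short Proof via Asymptotic Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Yang et al.\ on COIN-GP, which bounds the ultimate observation and prediction errors of a sensor network that learns unknown dynamics by Gaussian process (GP) regression.
The theorem cannot be proved exactly as printed, because it is false: we give a two-sensor network that meets all of its hypotheses and whose errors grow exponentially.
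The defect lies in two constants, which are defined as spectral radii.
When they are chosen to bound the gains of the two error recursions instead, the stated error bound holds with its formula unchanged.
We prove this by taking limits superior, which reduces the coupled system to one scalar inequality.
The argument also gives a strictly smaller bound that has no tuning parameters.
\end{abstract}

\section{Introduction}
\IEEEPARstart{J}{oint} estimation of states and unknown dynamics in a sensor network creates a feedback loop, since each learned model is evaluated at an estimated state and each state estimate is driven by a learned model.
The COIN-GP scheme of Yang, Dai, Yin, Zhao, Li and Chan~\cite{coin} closes this loop with local observers and a variance-weighted consensus law.
Its main guarantee, \cite[Theorem~2]{coin}, is an explicit ultimate bound $\bar e$ on both errors.

Our aim is a simple proof of this guarantee.
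We do not prove the printed statement, which turns out to be false.
It measures the stability of the two error recursions by spectral radii, and these control neither products of varying matrices nor the transients of a non-normal matrix.
We replace these two numbers, keep the rest of the statement, and prove the result in full.
In particular, the printed statement is proved verbatim whenever the two spectral radii also bound the corresponding operator norms.

\subsection{Related Work}
The proof in \cite{coin} is deferred to supplementary material, which was not available to us, and we know of no other proof.
The constants in the statement are those of a quadratic Lyapunov argument, such as the one carried out for a single plant in \cite[Theorem~1]{kernel}.
That method stacks the errors, expands the increment of a quadratic form, bounds the cross terms, and passes from a region of decrease to a sublevel set.
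None of these steps is needed here.

Our tools are classical.
Closing a feedback loop with limits superior is the asymptotic form of the small-gain argument~\cite{jtp,teel}; see \cite{jw} for discrete time.
The summability condition on transition matrices, the averaging step in Lemma~\ref{lem_gain}, and the failure of pointwise eigenvalue tests for time-varying systems are textbook material~\cite{rugh}.
The two GP estimates are due to Hashimoto et al.~\cite{hashimoto}, building on \cite{srinivas}.
All the tools that we use are proved below.

\subsection{Contribution and Structure}
This paper contributes the following.
\begin{itemize}
\item Short proof: One scalar inequality gives an ultimate bound $e^*$, without a Lyapunov function or auxiliary parameters.
\item Recovery of the stated constant: An inequality for $2\times2$ matrices shows that $e^*<\bar e$ for all admissible parameters, even after the condition-number factor is deleted from $\bar e$.
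\item Need for the correction: Two exact closed-loop examples show that neither spectral radius can be kept.
\end{itemize}

Section~\ref{sec_pre} fixes the setting.
Section~\ref{sec_main} recalls the printed claim and proves the corrected theorem.
Section~\ref{sec_ex} contains the counterexamples, and Section~\ref{sec_con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec_pre}

\subsection{Notation and Graph Theory}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$.
The spectral radius is $\rho(\cdot)$, and $\underline\lambda(\cdot)$, $\bar\lambda(\cdot)$ are the extreme eigenvalues of a symmetric matrix.
For a sequence $\bm z$, put $\|\bm z\|_a=\limsup_{k\to\infty}\|\bm z(k)\|$.
The sensors $i=1,\dots,N$ are the vertices of an undirected graph with adjacency entries $a_{i,j}\in\{0,1\}$ and neighbor sets $\mathcal N_i$.
Quantities of the individual sensors are stacked by dropping the index $i$.

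\subsection{Problem Formulation}
As in \cite{coin}, the plant and the measurements are
\begin{align}
\bm x_0(k+1)&=\bm A\bm x_0(k)+\bm b f(\bm x_0(k)),\label{eq_plant}\\
\bm y_i(k)&=\bm C_i\bm x_0(k)+\bm v_i(k),\qquad \|\bm v_i(k)\|\le\bar v_i,\nonumber
\end{align}
where $\bm x_0(k)\in\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R$ is unknown.
Sensor $i$ maintains estimates $\bm x_i(k)$ and $\hat f_i(k)$.
The task is to bound, for large $k$, the errors
\begin{equation*}
e_i^f(k)=\hat f_i(k)-f(\bm x_0(k)),\qquad \bm e_i^s(k)=\bm x_i(k)-\bm x_0(k).
\end{equation*}

\subsection{Gaussian Process Regression}
The next two assumptions are among the hypotheses of \cite[Theorem~2]{coin}.

\begin{assumption}\label{as_f}
The kernel $\kappa$ is $L_\kappa$-Lipschitz in each argument, and $\kappa(\bm\xi,\bm\xi)=\sigma_f^2$ for all $\bm\xi$.
The function $f$ lies in its reproducing kernel Hilbert space $\mathcal H_\kappa$, with $\|f\|_\kappa\le\Gamma$.
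Here $L_\kappa,\sigma_f,\Gamma>0$.
\end{assumption}

\begin{assumption}\label{as_data}
At each time, sensor $i$ holds finitely many pairs $(\bm\xi^{(\iota)},\varphi^{(\iota)})$, possibly none, with $\varphi^{(\iota)}=f(\bm\xi^{(\iota)})+w^{(\iota)}$ and $|w^{(\iota)}|\le\bar w_i$, where $\bar w_i>0$.
\end{assumption}

For $M$ such pairs with noise bound $\bar w$, let $\bm k(\bm\xi)=[\kappa(\bm\xi,\bm\xi^{(\iota)})]_\iota$ and $\bm K=[\kappa(\bm\xi^{(\iota)},\bm\xi^{(\iota')})]_{\iota,\iota'}+\bar w^2\bm I_M$.
The posterior mean and variance are
\begin{equation*}
\mu(\bm\xi)=\bm k(\bm\xi)^T\bm K^{-1}\bm\varphi,\quad
\sigma^2(\bm\xi)=\sigma_f^2-\bm k(\bm\xi)^T\bm K^{-1}\bm k(\bm\xi).
\end{equation*}
Set $\beta=\Gamma^2+M-\bm\varphi^T\bm K^{-1}\bm\varphi$ and $L_f=\sqrt{2L_\kappa}\,\Gamma$.

\begin{lemma}[cf.\ \cite{hashimoto}]\label{lem_gp}
Under Assumptions~\ref{as_f} and~\ref{as_data}, for all $\bm\xi,\bm\xi'$ we have $|f(\bm\xi)|\le\sigma_f\Gamma$ and
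\begin{align}
|f(\bm\xi)-f(\bm\xi')|&\le L_f\|\bm\xi-\bm\xi'\|^{1/2},\label{eq_holder}\\
|f(\bm\xi)-\mu(\bm\xi)|&\le\eta(\bm\xi):=\sqrt\beta\,\sigma(\bm\xi).\label{eq_gp}
\end{align}
\end{lemma}
\begin{IEEEproof}
All three bounds are instances of the Cauchy--Schwarz inequality.
For the first two, use $\|\kappa(\cdot,\bm\xi)\|_\kappa=\sigma_f$ and
\begin{equation*}
\|\kappa(\cdot,\bm\xi)-\kappa(\cdot,\bm\xi')\|_\kappa^2=2\sigma_f^2-2\kappa(\bm\xi,\bm\xi')\le2L_\kappa\|\bm\xi-\bm\xi'\|.
\end{equation*}
For the third, work in $\mathcal H_\kappa\oplus\mathbb R^M$ and let $\bm u_\iota$ be the standard basis of $\mathbb R^M$.
The vectors $(\kappa(\cdot,\bm\xi^{(\iota)}),\bar w\bm u_\iota)$ have Gram matrix $\bm K$.
Project $(f,\bm w/\bar w)$ and $(\kappa(\cdot,\bm\xi),\bm0)$ onto their orthogonal complement.
The projections have inner product $f(\bm\xi)-\mu(\bm\xi)$, and their squared norms are at most $\beta$ and exactly $\sigma^2(\bm\xi)$, respectively.
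\end{IEEEproof}

Below, $\mu_i(k)$, $\sigma_i(k)$ and $\eta_i(k)$ are evaluated at $\bm x_i(k)$, using the data held by sensor $i$ at time $k$.

\section{Error Bound for Cooperative Learning}\label{sec_main}
Section~\ref{sub_scheme} describes the estimator and the claim of \cite{coin}.
Section~\ref{sub_gain} gives the corrected hypothesis and two lemmas, and Section~\ref{sub_perf} proves the bound.

\subsection{Observer-based Cooperative Learning}\label{sub_scheme}
With gains $\gamma_1<0<\gamma_2$ and $\bm L_i$, the COIN-GP updates are
\begin{align*}
\hat f_i(k+1)&=\gamma_1\sum_{j}\tilde a_{i,j}(k)\big(\hat f_i(k)-\hat f_j(k)\big)\\
&\quad+\gamma_2\varpi_i(k)\big(\hat f_i(k)-\mu_i(k)\big)+\mu_i(k+1),\\
\bm x_i(k+1)&=\bm A\bm x_i(k)+\bm b\hat f_i(k)+\bm L_i\big(\bm C_i\bm x_i(k)-\bm y_i(k)\big),
\end{align*}
with the weights\footnote{The matrix form in \cite{coin} has $\bar w_j$ in place of $\bar w_i$. This affects neither Theorem~\ref{thm_main}, whose proof does not use the form of $\tilde a_{i,j}$, nor the counterexamples.}
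\begin{equation*}
\tilde a_{i,j}(k)=\frac{a_{i,j}\sigma_i^2(k)}{\sigma_j^2(k)+\bar w_i^2},\qquad
\varpi_i(k)=\frac{\sigma_i^2(k)}{\sigma_f^2}\in[0,1].
\end{equation*}
Let $\bm{\mathcal L}(k)$ be the Laplacian of the weights $\tilde a_{i,j}(k)$, and put
\begin{align*}
\bm{\mathcal B}(k)&=\mathrm{diag}(\varpi_i(k)),&\bm W(k)&=\gamma_1\bm{\mathcal L}(k)+\gamma_2\bm{\mathcal B}(k),\\
\bm\Upsilon&=\mathrm{blkdiag}(\bm L_i),&\bm\Theta&=\mathrm{blkdiag}(\bm A+\bm L_i\bm C_i).
\end{align*}
Write $\tilde\mu_i(k)=f(\bm x_0(k))-\mu_i(k)$.
Subtracting $f(\bm x_0(k+1))$ and \eqref{eq_plant} from the two updates gives
\begin{align}
\bm e^f(k+1)&=\bm W(k)\bm e^f(k)+\gamma_2\bm{\mathcal B}(k)\tilde{\bm\mu}(k)-\tilde{\bm\mu}(k+1),\label{eq_ef}\\
\bm e^s(k+1)&=\bm\Theta\bm e^s(k)+(\bm I_N\otimes\bm b)\bm e^f(k)-\bm\Upsilon\bm v(k).\label{eq_es}
\end{align}

We now define the bound of \cite{coin}.
Let $\bar\eta_i=\sup_k\eta_i(k)$ and $\bar\eta_i^*=\sup_k\varpi_i(k)\eta_i(k)$.
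If $\beta$ is treated as a constant, as in \cite[Theorem~2]{coin}, then $\bar\eta_i^*=\bar\eta_i^3/(\beta\sigma_f^2)$, which is the expression given there.
We assume $\bar\eta_i<\infty$, since otherwise the bound is infinite and there is nothing to prove.
Given $\lambda_f,\lambda_s\in[0,1)$, $\alpha_1>0$ and a positive definite $\bm Q\in\mathbb R^{2\times2}$, let $\bm P$ solve
\begin{equation}\label{eq_lyap}
\bm P-\bm\Phi^T\bm P\bm\Phi=\bm Q,\qquad
\bm\Phi=\begin{bmatrix}\lambda_f&0\\ \|\bm b\|&\lambda_s\end{bmatrix}.
\end{equation}
With $\lambda=\max(\lambda_f,\lambda_s)$ and $\tau=\max(\gamma_2^2+1,\|\bm\Upsilon\|^2)$, set
\begin{align*}
\zeta_0&=\underline\lambda(\bm Q)-(2\alpha_1\lambda\tau+\alpha_1^2\tau^2)\|\bm P\|,\\
\zeta_1&=\tau(\lambda+\alpha_1\tau)\|\bm P\|,\qquad \zeta_2=\tau^2\|\bm P\|,\\
\alpha_2&=\alpha_1^{-1}L_f^2\sqrt N+\|\bar{\bm\eta}\|+\|\bar{\bm\eta}^*\|+\|\bar{\bm v}\|.
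\end{align*}
When $\zeta_0>0$, the bound is
\begin{equation}\label{eq_ebar}
\bar e=\sqrt{\frac{\bar\lambda(\bm P)}{\underline\lambda(\bm P)}}\;r\alpha_2,\qquad
r=\frac{\zeta_1+\sqrt{\zeta_1^2+\zeta_0\zeta_2}}{\zeta_0}.
\end{equation}

\begin{claim}[{\cite[Theorem~2]{coin}}]\label{claim}
Let Assumptions~\ref{as_f} and~\ref{as_data} hold, with a stationary differentiable kernel.
Let every sensor be observable and collectable and gather its data by \cite[Algorithm~1]{coin}.
Suppose that
\begin{equation*}
\lambda_f^*=\max_k\rho(\bm W(k))<1,\qquad\lambda_s^*=\rho(\bm\Theta)<1,
\end{equation*}
and take $(\lambda_f,\lambda_s)=(\lambda_f^*,\lambda_s^*)$.
If $\zeta_0>0$, then $\|\bm e^f(k)\|\le\bar e$ and $\|\bm e^s(k)\|\le\bar e$ for all large $k$.
\end{claim}

The hypotheses on data collection are recalled in Section~\ref{sec_ex}, where the claim is refuted.
The corrected theorem does not need them.

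\subsection{Asymptotic Gains}\label{sub_gain}

\begin{definition}
For a sequence of square matrices $\bm M(k)$, let $\bm\Psi(k,j)=\bm M(k-1)\cdots\bm M(j)$ and $\bm\Psi(k,k)=\bm I$.
The gain of the sequence is $g(\bm M)=\sup_k\sum_{j=0}^k\|\bm\Psi(k,j)\|$.
\end{definition}

The following condition replaces the choice $(\lambda_f,\lambda_s)=(\lambda_f^*,\lambda_s^*)$.

\begin{assumption}\label{as_gain}
Along the trajectory considered, the numbers $\lambda_f,\lambda_s\in[0,1)$ satisfy
\begin{equation*}
g(\bm W)\le\frac1{1-\lambda_f},\qquad g(\bm\Theta)=\sum_{k\ge0}\|\bm\Theta^k\|\le\frac1{1-\lambda_s}.
\end{equation*}
\end{assumption}

Assumption~\ref{as_gain} holds if $\|\bm W(k)\|\le\lambda_f$ and $\|\bm\Theta\|\le\lambda_s$, but it does not require contraction in one step.
In particular, every Schur matrix $\bm\Theta$ has a finite gain and so admits some $\lambda_s<1$.

\begin{lemma}\label{lem_gain}
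If $\bm z(k+1)=\bm M(k)\bm z(k)+\bm u(k)$ and $g=g(\bm M)<\infty$, then $\|\bm z\|_a\le g\|\bm u\|_a$.
\end{lemma}
\begin{IEEEproof}
For $j\le l\le k$ we have $\|\bm\Psi(k,j)\|\le g\|\bm\Psi(k,l)\|$.
Summing over $l$ gives $(k-j+1)\|\bm\Psi(k,j)\|\le g^2$.
Since $\bm z(k)=\bm\Psi(k,j)\bm z(j)+\sum_{l=j+1}^k\bm\Psi(k,l)\bm u(l-1)$,
\begin{equation*}
\|\bm z(k)\|\le\frac{g^2\|\bm z(j)\|}{k-j+1}+g\sup_{l\ge j}\|\bm u(l)\|.
\end{equation*}
Let $k\to\infty$ and then $j\to\infty$.
\end{IEEEproof}

The cascade \eqref{eq_ef}--\eqref{eq_es} will be governed by the single number
\begin{equation}\label{eq_G}
G=\max\left\{\frac1{1-\lambda},\ \frac{\|\bm b\|}{(1-\lambda_f)(1-\lambda_s)}\right\}.
\end{equation}
The next lemma is used only to compare our bound with \eqref{eq_ebar}.

\begin{lemma}\label{lem_cmp}
If \eqref{eq_lyap} holds and $h=\|\bm P\|/\underline\lambda(\bm Q)$, then $G^2\le h(1+2\lambda G)$.
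\end{lemma}
\begin{IEEEproof}
From $\bm P=\sum_{k\ge0}(\bm\Phi^k)^T\bm Q\bm\Phi^k$ we get $\sum_{k\ge1}\|\bm\Phi^k\bm z\|^2\le(h-1)\|\bm z\|^2$ for all $\bm z$.
By the Cauchy--Schwarz inequality, the matrix
\begin{equation*}
\sum_{k\ge1}\lambda^{k-1}\bm\Phi^k=
\begin{bmatrix}\frac{\lambda_f}{1-\lambda\lambda_f}&0\\[3pt]
\frac{\|\bm b\|}{(1-\lambda\lambda_f)(1-\lambda\lambda_s)}&\frac{\lambda_s}{1-\lambda\lambda_s}\end{bmatrix}
\end{equation*}
has squared norm at most $(h-1)/(1-\lambda^2)$.
Put $\omega=\|\bm b\|/(1-\lambda_f\lambda_s)$.
Either the first column or the second row consists of $\lambda/(1-\lambda^2)$ and $\omega/(1-\lambda^2)$.
Hence $\lambda^2+\omega^2\le(h-1)(1-\lambda^2)$, that is,
\begin{equation}\label{eq_h}
h\ge\frac{1+\omega^2}{1-\lambda^2}.
\end{equation}
If $G=1/(1-\lambda)$, then $G^2/(1+2\lambda G)=1/(1-\lambda^2)\le h$.
Otherwise, with $\nu=\min(\lambda_f,\lambda_s)$,
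\begin{equation*}
G=\frac{\omega(1-\lambda\nu)}{(1-\lambda)(1-\nu)}\le\omega\,\frac{1+\lambda}{1-\lambda},
\end{equation*}
because $(1+\lambda)(1-\nu)-(1-\lambda\nu)=\lambda-\nu\ge0$. Therefore
\begin{equation*}
G^2=\frac{(1-\lambda)^2+4\lambda}{(1+\lambda)^2}\,G^2\le\omega^2+2\lambda G\,\frac{2\omega}{1-\lambda^2}.
\end{equation*}
By \eqref{eq_h}, both $\omega^2$ and $2\omega/(1-\lambda^2)$ are at most $h$.
\end{IEEEproof}

\subsection{Performance Analysis}\label{sub_perf}
Put $c=L_fN^{1/4}$ and
\begin{equation*}
\theta=\tfrac12(1+\gamma_2),\qquad
\delta=\|\bar{\bm\eta}\|+\gamma_2\|\bar{\bm\eta}^*\|+\|\bm\Upsilon\|\|\bar{\bm v}\|.
\end{equation*}

\begin{theorem}\label{thm_main}
Under Assumptions~\ref{as_f}--\ref{as_gain}, for any initial estimates, $\|\bm e^f\|_a$ and $\|\bm e^s\|_a$ are at most
\begin{equation}\label{eq_estar}
e^*=\Big(G\theta c+\sqrt{(G\theta c)^2+G\delta}\Big)^2.
\end{equation}
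Moreover, $e^*<r\alpha_2\le\bar e$ for every choice of $\bm Q$ and $\alpha_1$ with $\zeta_0>0$.
Consequently, there is a $\bar k$ such that, for all $k>\bar k$ and all $i$,
\begin{equation*}
|e_i^f(k)|\le\|\bm e^f(k)\|\le\bar e,\qquad\|\bm e_i^s(k)\|\le\|\bm e^s(k)\|\le\bar e.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
\emph{The bound $e^*$.}
Split $\tilde\mu_i=\big(f(\bm x_0)-f(\bm x_i)\big)+\big(f(\bm x_i)-\mu_i\big)$.
By Lemma~\ref{lem_gp}, $|\tilde\mu_i|\le2\sigma_f\Gamma+\bar\eta_i$.
Thus Lemma~\ref{lem_gain}, applied to \eqref{eq_ef} and then to \eqref{eq_es}, shows that $R=\max(\|\bm e^f\|_a,\|\bm e^s\|_a)$ is finite.

Lemma~\ref{lem_gp} also gives $|\tilde\mu_i|\le L_f\|\bm e_i^s\|^{1/2}+\eta_i$.
Since $\sum_i\|\bm e_i^s\|\le\sqrt N\|\bm e^s\|$ and $0\le\varpi_i\le1$, at every time
\begin{equation*}
\|\tilde{\bm\mu}\|\le c\|\bm e^s\|^{1/2}+\|\bar{\bm\eta}\|,\quad
\|\bm{\mathcal B}\tilde{\bm\mu}\|\le c\|\bm e^s\|^{1/2}+\|\bar{\bm\eta}^*\|.
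\end{equation*}
With these estimates, Lemma~\ref{lem_gain} yields
\begin{align*}
(1-\lambda_f)\|\bm e^f\|_a&\le2\theta c\sqrt R+\|\bar{\bm\eta}\|+\gamma_2\|\bar{\bm\eta}^*\|,\\
(1-\lambda_s)\|\bm e^s\|_a&\le\|\bm b\|\|\bm e^f\|_a+\|\bm\Upsilon\|\|\bar{\bm v}\|.
\end{align*}
Substituting the first line into the second and using \eqref{eq_G} in both, we obtain
\begin{equation}\label{eq_scalar}
R\le G\big(2\theta c\sqrt R+\delta\big).
\end{equation}
Solving for $\sqrt R$ gives $R\le e^*$.

\emph{Comparison with $\bar e$.}
By \eqref{eq_ebar}, $\zeta_0=2\zeta_1/r+\zeta_2/r^2$.
In terms of $t=\tau(\alpha_1+1/r)$, this identity reads $t^2+2\lambda t=1/h$.
Lemma~\ref{lem_cmp} says that $1/h\le G^{-2}+2\lambda G^{-1}$, so $t\le1/G$.

The number $e^*$ satisfies \eqref{eq_scalar} with equality.
We also have $2c\sqrt{e^*}\le\alpha_1e^*+c^2/\alpha_1$, $c>0$, $\theta<\tau$ and $\max(1,\gamma_2,\|\bm\Upsilon\|)\le\tau$.
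Hence
\begin{equation*}
\tau\Big(\alpha_1+\frac1r\Big)e^*\le\frac{e^*}G=2\theta c\sqrt{e^*}+\delta<\tau(\alpha_1e^*+\alpha_2).
\end{equation*}
This gives $e^*<r\alpha_2\le\bar e$.
As the inequality $R<\bar e$ is strict, both error norms stay below $\bar e$ after a finite time.
\end{IEEEproof}

\begin{remark}
Claim~\ref{claim} holds verbatim whenever $(\lambda_f^*,\lambda_s^*)$ satisfies Assumption~\ref{as_gain}, for example when $\|\bm W(k)\|\le\lambda_f^*$ for all $k$ and $\|\bm\Theta\|=\lambda_s^*$.
The statement in \cite{coin} also describes $\lambda$ as the largest singular value of $\bm\Phi$, although $\|\bm\Phi\|$ is larger in general.
That reading is covered as well, because the inequality of Lemma~\ref{lem_cmp} persists when the coefficient $\lambda$ in it is increased.
\end{remark}

\begin{remark}\label{rem_local}
The condition on $\bm W$ can be enforced before deployment.
With $d_i=\sum_{j\ne i}\tilde a_{i,j}(k)$, the $i$-th absolute row sum of $\bm W(k)$ is
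\begin{equation*}
\big|\gamma_2\varpi_i-|\gamma_1|d_i\big|+|\gamma_1|d_i\le\max(\gamma_2,2|\gamma_1|d_i).
\end{equation*}
This is at most $\varrho=\max\{\gamma_2,\,2|\gamma_1|\sigma_f^2\max_i(|\mathcal N_i|/\bar w_i^2)\}$, so $\|\bm\Psi(k,j)\|\le\sqrt N\varrho^{k-j}$.
If $\varrho<1$, then $\lambda_f=1-(1-\varrho)/\sqrt N$ is admissible along every trajectory.
\end{remark}

\section{Counterexamples}\label{sec_ex}
Section~\ref{sub_set} gives the common setting.
Sections~\ref{sub_ex1} and~\ref{sub_ex2} show that $\lambda_f^*$ and $\lambda_s^*$, respectively, must be replaced.

\subsection{Common Setting}\label{sub_set}
Sensor $i$ meets the collectability condition of \cite{coin} if there are matrices $\bm H_{i,d}$ with $\bm C_i\bm A^n=\sum_{d=0}^{n-1}\bm H_{i,d}\bm C_i\bm A^d$ such that exactly one of the vectors
\begin{equation*}
\bm\rho_{i,d}=\Big(\bm C_i\bm A^{n-d-1}-\sum_{l=d+1}^{n-1}\bm H_{i,l}\bm C_i\bm A^{l-d-1}\Big)\bm b,
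\end{equation*}
$0\le d<n$, is nonzero.
Algorithm~1 of \cite{coin} starts from an empty data set.
It appends pairs that depend linearly on the outputs seen so far, until a freely chosen termination condition is met.

Let $\psi\ge0$ be a smooth function on $\mathbb R^n$, supported in the open ball of radius $1/2$, with $\int\psi^2=1$.
We use the kernel
\begin{equation*}
\kappa(\bm\xi,\bm\xi')=\int\psi(\bm z-\bm\xi)\psi(\bm z-\bm\xi')\,d\bm z.
\end{equation*}
It is positive definite, nonnegative, stationary, smooth and Lipschitz.
It has $\sigma_f=1$ and vanishes for $\|\bm\xi-\bm\xi'\|\ge1$.

Take $f\equiv0$, $\Gamma=1$ and $\bm x_0\equiv\bm0$.
Each sensor stops collecting after its first pair, and the noise is zero until then.
That pair is therefore $(\bm0,0)$, and we write $k_0$ for the first time at which it is available.
Assumptions~\ref{as_f} and~\ref{as_data} hold, $\mu_i\equiv0$, and $\beta\le2$.
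In particular,
\begin{equation}\label{eq_free}
\bar\eta_i^*\le\bar\eta_i\le\sqrt2,\qquad\bm e^f(k+1)=\bm W(k)\bm e^f(k).
\end{equation}

\subsection{Divergence of the Consensus Law}\label{sub_ex1}

\begin{proposition}\label{prop_div}
There is a noise-free network with $n=1$ and $N=2$ that satisfies all hypotheses of Claim~\ref{claim} with $\bar e<\infty$, while $\|\bm e^f(k)\|$ and $\|\bm e^s(k)\|$ tend to infinity.
\end{proposition}
\begin{IEEEproof}
Join the two sensors by an edge, and take
\begin{equation*}
A=L_i=0,\quad b=C_i=\bar w_i=1,\quad\gamma_1=-\tfrac95,\quad\gamma_2=\tfrac9{10}.
\end{equation*}
The sensors are observable, and they are collectable with $H_{i,0}=0$ and $\rho_{i,0}=1$.
The value of $\bar w_i$ prescribed by \cite[Theorem~1]{coin} is here $\bar v_i+L_f\sqrt{\bar v_i}$, and we choose the noise bound $\bar v_i>0$ to make it equal to $1$.
Clearly $\lambda_s^*=0$.

For posterior variances $p=\sigma_1^2$ and $q=\sigma_2^2$ in $[0,1]$, we have $\bm W=\frac9{10}\bm W_0$ with
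\begin{equation*}
\bm W_0=\begin{bmatrix}p-\frac{2p}{1+q}&\frac{2p}{1+q}\\[3pt]\frac{2q}{1+p}&q-\frac{2q}{1+p}\end{bmatrix}.
\end{equation*}
The off-diagonal entries are nonnegative, so the eigenvalues are real.
By Gershgorin's theorem they are at most $\max(p,q)\le1$.
They are at least $-1$, since $\bm I_2+\bm W_0$ has a nonnegative diagonal and determinant $(1-p)(1-q)\ge0$.
Thus $\rho(\bm W)\le9/10$ for all possible variances, with equality if $p=1$ or $q=1$.

Both sensors have posterior variance $1$ at every point $\xi\ge1$.
At $\xi=0$ the variance is $s_k=1$ for $k<k_0$ and $s_k=1/2$ for $k\ge k_0$.
Suppose that at time $k$
\begin{equation}\label{eq_config}
x_1\ge1,\qquad x_2=0,\qquad(\hat f_1,\hat f_2)=(0,z_k),\qquad z_k\ge1.
\end{equation}
Then $p=1$ and $q=s_k$, so the second column of $\bm W_0$ is $[2/(1+s_k),\,0]^T$.
By \eqref{eq_free} and $x_i(k+1)=\hat f_i(k)$, the estimates at time $k+1$ are
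\begin{equation*}
(x_1,x_2)=(0,z_k),\qquad(\hat f_1,\hat f_2)=(z_{k+1},0),
\end{equation*}
where $z_{k+1}=\frac9{10}z_k$ for $k<k_0$ and $z_{k+1}=\frac65z_k$ for $k\ge k_0$.
Provided that $z_{k+1}\ge1$, this is \eqref{eq_config} with the two sensors exchanged.

Start in \eqref{eq_config} with $z_0=(10/9)^{k_0}$.
Then $z_k\ge1$ for all $k$, so the pattern persists by symmetry and $\lambda_f^*=9/10$.
A small $\alpha_1$ gives $\zeta_0>0$, and $\bar e$ is finite by \eqref{eq_free}.
However, for all $k\ge k_0$,
\begin{equation*}
\|\bm e^s(k+1)\|=\|\bm e^f(k)\|=(6/5)^{k-k_0}.
\end{equation*}
\end{IEEEproof}

Here $\bm\Theta=\bm0$, so the observer part of Assumption~\ref{as_gain} holds with $\lambda_s^*$.
The failure comes only from the switching of the weights, which the estimator itself generates.

\subsection{Amplification by the Observer}\label{sub_ex2}

\begin{proposition}
Claim~\ref{claim} also fails for a single sensor with $\|\bm W(k)\|\le\lambda_f^*$ for all $k$.
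\end{proposition}
\begin{IEEEproof}
Take $N=1$, $n=2$, $\gamma_2=1/2$, $\bar v_1=1$ and, for $T>0$,
\begin{equation*}
\bm A=\begin{bmatrix}1&T\\0&1\end{bmatrix},\quad\bm b=\begin{bmatrix}0\\1\end{bmatrix},\quad\bm C_1=\bm I_2,\quad\bm L_1=-\bm I_2.
\end{equation*}
The sensor is observable.
It is collectable with $\bm H_{1,0}=\bm0$ and $\bm H_{1,1}=\bm A$, which give $\bm\rho_{1,0}=\bm0$ and $\bm\rho_{1,1}=\bm b$.
The matrix $\bm W(k)$ is the scalar $\varpi_1(k)/2$, which equals $1/2$ while the data set is empty, and $\bm\Theta=\bm A-\bm I_2$ is nilpotent.
Hence $\lambda_f^*=1/2$, $\lambda_s^*=0$ and $\tau=5/4$ for every $T$.
Fix $\bm Q$ and $\alpha_1$ with $\zeta_0>0$.
By \eqref{eq_free}, $\bar e$ is bounded independently of $T$ and $\bar w_1$.

Let $\hat f_1(0)=0$, so that $\bm e^f\equiv0$, and let $\bm v_1(k)=[0,1]^T$ once collection has stopped.
Then \eqref{eq_es} gives $\bm e^s(k)=[T,1]^T$ for all large $k$.
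Its norm exceeds $\bar e$ when $T$ is large.
\end{IEEEproof}

\section{Conclusion and Discussion}\label{sec_con}
The joint error bound of COIN-GP is false with spectral radii and true, with the same formula, under Assumption~\ref{as_gain}.
The corrected bound rests on one observation.
The state error re-enters the prediction only through a square root, so the loop closes in \eqref{eq_scalar} for any finite gains.
The matrices $\bm P$ and $\bm Q$, the parameter $\alpha_1$ and the condition $\zeta_0>0$ play no part in this step, and no choice of them improves on \eqref{eq_estar}.

The counterexamples concern the stated guarantee and say nothing against the simulations in \cite{coin}.
Proposition~\ref{prop_div} uses a compactly supported kernel, and we have not determined whether divergence can occur under the printed hypotheses with the squared exponential kernel.
For any kernel satisfying Assumption~\ref{as_f}, Schur observers together with the gains of Remark~\ref{rem_local} make Theorem~\ref{thm_main} applicable.

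\end{document}
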